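# Averaging Sewage Discharge Schemes: A Short Proof of Core Non-emptiness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms along a river compete for its capacity to carry pollution, and capacity that one firm saves for a partner may be taken by a firm in between. Liu et al. (2023) proved that, with increasing concave profits and myopic outsiders, the resulting sewage discharge game is balanced and hence has a non-empty core. Firstly, we prove this theorem by a single averaging step, in the manner of Shapley and Shubik, without analyzing any optimal scheme. Secondly, for continuous nondecreasing profits that need not be concave, we show by a telescoping sum that the downstream incremental allocation is in the core. Thirdly, for continuous concave profits, the averaging proof extends to acyclic river networks with linear pollutant transport. All results assume that every firm can meet its minimum discharge when nobody cooperates, which is necessary for the game to be defined.

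**Key words:** cooperative game; sewage discharge; core; balancedness; river network

## 1. Introduction

A river can absorb only a limited amount of sewage, and the firms on its banks use this capacity in order of location. An upstream firm may be willing to discharge less if a more profitable downstream firm pays for the reduction. However, any firm between them can take the released capacity without paying. The value of a coalition therefore depends on the reactions of its outsiders, and its optimization problem is in general not convex.

Liu et al. (2023) model this situation as the *sewage discharge game* (SDG). Their main result (their Theorem 3) is that the SDG is balanced, so that its core is non-empty. Their proof examines when outsiders free-ride and then redistributes the weights of the coalitions over $n-2$ rounds. This leads to three questions. (i) Is any analysis of free-riding needed for balancedness? (ii) Can an explicit core allocation be verified just as briefly? (iii) Does stability depend on the river being a line?

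We answer them in turn. Throughout, profits are continuous and each firm can meet its minimum discharge when nobody cooperates.

First, for concave profits, we prove the theorem from two inequalities. No scheme pollutes more than the non-cooperative scheme, and no outsider discharges less than it does in that scheme. Together they make a balanced average of the coalitions' schemes feasible, and concavity finishes the proof. The whole argument is Lemma 1 and Theorem 1, and it covers every instance of the theorem of Liu et al. The rest of the paper is supplementary.

Second, for nondecreasing profits, we verify directly that the downstream incremental allocation is in the core. This recovers Lemma 9 of Liu et al. without concavity. It also avoids the directional-convexity that they invoke, which we show can fail for the river order.

Third, for concave profits, we extend balancedness to acyclic networks with linear transport. These include the sink trees and root trees that Liu et al. propose for future study.

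Section 2 reviews earlier proofs, and Section 3 fixes notation. Section 4 defines the coalition problems and states the two inequalities. Section 5 presents the results on the core, Section 6 treats networks, and Section 7 concludes. Complete proofs are in the Electronic Companion below.

## 2. Literature Review

Our work draws on two streams: river-sharing games and balancedness by averaging.

### 2.1. River-Sharing Games

Ambec and Sprumont (2002) introduce the downstream incremental allocation for sharing river water. Ambec and Ehlers (2008) allow satiable agents with concave benefits. They show that no coalition can block this allocation when its outsiders do not cooperate. Van den Brink et al. (2012) study hierarchical solutions for rivers with multiple springs.

The result of Ambec and Ehlers is the closest predecessor of the SDG theorem. Without degradation and minimum discharges, the models correspond: the myopic discharge is the local inflow of water, and the maximum discharge is the satiation point. Their argument, which we describe from memory, first determines a coalition's outcome by backward induction. It then splits the coalition into stretches on which the outsiders are satiated, and bounds each outsider's payoff by its satiation benefit.

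Liu et al. (2023) prove balancedness by another route. They establish superadditivity (their Lemma 5), an inequality for admitting free-riders (their Proposition 2), and a bound on downstream contributions (their Lemma 8, proved with their "cooperation quantities"). They then reduce to indecomposable coalitions and repeatedly split and merge weighted coalitions.

Both arguments rely on the structure of a coalition's optimal scheme. Our proof of Theorem 1 needs no such structure, no decomposition of coalitions and no distinction between types of outsiders. Our Theorem 2 is closer to Ambec and Ehlers. It borrows their bound on individual payoffs and replaces the decomposition by a telescoping sum.

### 2.2. Balancedness by Averaging

Bondareva (1963) and Shapley (1967) characterize the games with a non-empty core as the balanced games. Shapley and Shubik (1969) prove that market games are balanced by averaging the coalitions' optimal allocations. Helm (2001) applies this device to the pollution game of Chander and Tulkens (1997), in which outsiders also act individually.

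The averaging device is thus classical. Our contribution is the observation that it applies to the SDG once discharges are measured from the myopic scheme, although the coalitions' feasible sets need not be convex.

## 3. Preliminaries

### 3.1. Water Quality Model

The nodes (firms) $N=\{1,\dots,n\}$ are numbered from upstream to downstream, and $[1:i]=\{1,\dots,i\}$, with $[1:0]=\varnothing$. A *scheme* is a vector $X=(x_i)_{i\in N}$ of discharges. The pollution level just after node $i$ is

$$c_0(X)=b_0,\qquad c_i(X)=k_{i-1}c_{i-1}(X)+x_i. \tag{1}$$

Here $b_0$ is the initial level, $k_0=1$, and $k_i>0$ is the residual rate between nodes $i$ and $i+1$. We write $K_j^i=k_j\cdots k_{i-1}$ for $j<i$, and $K_i^i=1$.

Node $i$ has discharge bounds $a_i\le u_i$, a pollution tolerance $b_i$, and a continuous profit function $f_i$ on $[a_i,u_i]$. Liu et al. assume that each $f_i$ is increasing, differentiable and concave. Each of our results states which of these properties it uses.

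### 3.2. Games with Transferable Utility

A game $(N,v)$ assigns a real value $v(S)$ to each $S\subseteq N$, with $v(\varnothing)=0$. Its *core* consists of the vectors $\alpha\in\mathbb R^n$ with $\sum_{i\in N}\alpha_i=v(N)$ and $\sum_{i\in S}\alpha_i\ge v(S)$ for all $S$.

Weights $\mu_S\ge0$ on the non-empty coalitions are *balanced* if $\sum_{S\ni j}\mu_S=1$ for every $j\in N$. The game is *balanced* if $\sum_S\mu_Sv(S)\le v(N)$ for all balanced weights. We use one external result, which Liu et al. use for the same purpose.

**Bondareva–Shapley Theorem.** *A game $(N,v)$ has a non-empty core if and only if it is balanced.*

## 4. Sewage Discharge Problem

### 4.1. Model without Cooperation

A myopic node discharges as much as its upper bound and its tolerance permit. When all nodes are myopic, the scheme $\Theta=(\theta_i)_{i\in N}$ and its pollution levels $d_i=c_i(\Theta)$ satisfy $d_0=b_0$ and

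$$\theta_i=\min\{u_i,\ b_i-k_{i-1}d_{i-1}\},\qquad d_i=\min\{k_{i-1}d_{i-1}+u_i,\ b_i\}. \tag{2}$$

Unrolling (1) for $X$ and for $\Theta$ and subtracting, we obtain

$$c_i(X)-d_i=\sum_{j\le i}K_j^i\,(x_j-\theta_j)\qquad\text{for every scheme }X. \tag{3}$$

We assume throughout that

$$a_i\le\theta_i\qquad\text{for all } i\in N. \tag{A}$$

Liu et al. require informally that the minimum discharges be small relative to the tolerances. Condition (A) excludes none of their games, because their program for $v(\{i\})$ is feasible exactly when $a_i\le\theta_i$.

### 4.2. Model for Coalitions

The members of a coalition $S$ choose their discharges jointly, while the outsiders remain myopic. We call $X$ an *$S$-scheme* if

$$
\begin{aligned}
&c_i(X)\le b_i && \text{for all } i\in N,\\
&a_i\le x_i\le u_i && \text{for all } i\in S,\\
&x_i=\min\{u_i,\ b_i-k_{i-1}c_{i-1}(X)\} && \text{for all } i\notin S.
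\end{aligned} \tag{4}
$$

The SDG is the game $(N,v)$ with

$$v(S)=\max\Big\{\sum_{i\in S}f_i(x_i):\ X\text{ is an }S\text{-scheme}\Big\}. \tag{5}$$

The maximum exists, since the $S$-schemes form a compact set that contains $\Theta$ by (A).

This is the characteristic function of Liu et al. (Section 4.3), who write only the variables from $\min S$ to $\max S$. Indeed, (4) forces the nodes before $\min S$ to discharge $\theta_i$, which gives their initial level $d_{\min S-1}$. The nodes after $\max S$ meet their tolerances automatically and do not affect the objective.

The following lemma is all that we need to know about $S$-schemes.

**Lemma 1.** *Every $S$-scheme $X$ satisfies $c_i(X)\le d_i$ for all $i\in N$, and $x_i\ge\theta_i$ for all $i\notin S$.*

Both inequalities also appear in Liu et al., within the proofs of their Theorem 1 and Lemma 4. We prove them directly by a short induction.

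## 5. Sewage Discharge Game

### 5.1. Core Non-emptiness

We can now state the main theorem.

**Theorem 1.** *If every $f_i$ is concave, then the SDG $(N,v)$ is balanced, and hence its core is non-empty.*

Given balanced weights, we let each node discharge the weighted average of its optimal discharges in the coalitions that contain it. To see why this is feasible, regard $\theta_j$ as the quota of node $j$. By Lemma 1, outsiders use at least their quotas, while total pollution stays within the level that the quotas produce. Each coalition therefore pollutes within its members' own quotas at every location. This constraint is linear, so it survives averaging. The exact amount taken by free-riders never enters.

### 5.2. A Core Allocation

The next result is independent of Theorem 1. It uses monotonicity in place of concavity, and it does not use the Bondareva–Shapley Theorem.

**Theorem 2.** *If every $f_i$ is nondecreasing, then the core of the SDG contains the downstream incremental allocation*

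$$\alpha_i=v([1:i])-v([1:i-1]),\qquad i\in N.$$

Liu et al. derive this allocation from *directional-convexity* with respect to the river order. That property requires

$$v(S)+v(T)\le v(S\cup T)+v(S\cap T) \tag{6}$$

whenever $\min(T\setminus S)>\max(S\cap T)$ and $\min(S\setminus T)>\min(S\cap T)$. The following example shows why we do not rely on it.

**Example 1.** Let $n=5$, $b_0=0$, and $k_i=1$ and $a_i=0$ for all $i$. Let $(b_1,\dots,b_5)=(3,3,4,4,4)$ and $(u_1,\dots,u_5)=(3,1,1,1,1)$. Let $f_i(x)=x$ for $i\le3$ and $f_i(x)=3x$ for $i\ge4$. The coalitions $S=\{1,3,4\}$ and $T=\{1,4,5\}$ meet the conditions for (6), but

$$v(S)+v(T)=6+6>7+4=v(S\cup T)+v(S\cap T).$$

These values are computed in EC.2. Theorem 4 of Liu et al. asserts directional-convexity for some order, and its proof takes the river order, so that proof cannot hold as written. We make no claim about other orders. By Theorems 1 and 2, their Theorem 3 and Lemma 9 remain true.

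## 6. Games on River Networks

The proof of Theorem 1 uses the line only through the fact that pollution travels downstream linearly, with nonnegative coefficients. Consider any acyclic network, numbered so that flow goes from lower to higher indices. Let $e_i$ be the background pollution entering at node $i$. For $l<i$, let $k_{li}\ge0$ be the fixed share of the pollution at $l$ that passes directly to $i$. The levels before and after discharge are

$$r_i(X)=e_i+\sum_{l<i}k_{li}\,c_l(X),\qquad c_i(X)=r_i(X)+x_i.$$

The myopic scheme is defined recursively by $\theta_i=\min\{u_i,\ b_i-r_i(\Theta)\}$, and again $d_i=c_i(\Theta)$. The *network SDG* is given by (4) and (5), with $r_i(X)$ in place of $k_{i-1}c_{i-1}(X)$.

**Proposition 1.** *If (A) holds and every $f_i$ is continuous and concave, then the network SDG is balanced, and hence its core is non-empty.*

This covers merging tributaries (sink trees), deltas (root trees), and channels that separate and rejoin.

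## 7. Conclusion

With concave profits, the SDG is balanced for the same reason as a market game: no coalition can use more capacity than its own members hold without cooperation. The argument needs no description of optimal schemes, and it applies to acyclic networks with linear transport. On a line, nondecreasing profits suffice for the downstream incremental allocation to be stable.

Our proofs depend on outsiders being myopic. An outsider that belongs to a second coalition may discharge less than its quota, so games with several simultaneous coalitions require a different analysis.

# Electronic Companion

## EC.1. Technical Proofs

### EC.1.1. Proof of Lemma 1

We have $c_0(X)=d_0$. Suppose that $c_{i-1}(X)\le d_{i-1}$. By (4), every node satisfies $x_i\le u_i$ and $c_i(X)\le b_i$. Hence, by (2),

$$c_i(X)\le\min\{k_{i-1}c_{i-1}(X)+u_i,\ b_i\}\le d_i .$$

If moreover $i\notin S$, then $x_i=\min\{u_i,\ b_i-k_{i-1}c_{i-1}(X)\}\ge\theta_i$, again by (2). ∎

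### EC.1.2. Proof of Theorem 1

Let $(\mu_S)$ be balanced weights. For each non-empty $S$, let $X^S$ be an optimal $S$-scheme. Define $Y=(y_j)_{j\in N}$ by

$$y_j=\sum_{S\ni j}\mu_S\,x_j^S .$$

This is a convex combination of points of $[a_j,u_j]$, so $y_j\in[a_j,u_j]$. Lemma 1 gives $x_j^S\ge\theta_j$ whenever $j\notin S$, and therefore

$$y_j-\theta_j=\sum_{S\ni j}\mu_S\,(x_j^S-\theta_j)\le\sum_{S}\mu_S\,(x_j^S-\theta_j).$$

Multiply by $K_j^i\ge0$ and sum over $j\le i$. By (3) and Lemma 1,

$$c_i(Y)-d_i\le\sum_S\mu_S\,\big(c_i(X^S)-d_i\big)\le0 .$$

Since $d_i\le b_i$, the vector $Y$ is an $N$-scheme. By concavity,

$$\sum_S\mu_S\,v(S)=\sum_{j\in N}\sum_{S\ni j}\mu_S\,f_j(x_j^S)\le\sum_{j\in N}f_j(y_j)\le v(N).$$

Thus the game is balanced, and its core is non-empty by the Bondareva–Shapley Theorem. ∎

### EC.1.3. Proof of Theorem 2

Call $Z=(z_1,\dots,z_i)$ *feasible on $[1:i]$* if $a_j\le z_j\le u_j$ and $c_j(Z)\le b_j$ for all $j\le i$. Then $V_i:=v([1:i])$ is the largest profit $\sum_{j\le i}f_j(z_j)$ of such a vector. Deleting the last coordinate of an optimal vector gives $V_i\le V_{i-1}+f_i(u_i)$, that is,

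$$\alpha_i\le f_i(u_i). \tag{7}$$

Fix a coalition $S$ and an optimal $S$-scheme $X$. By Lemma 1 and (A), each $(x_1,\dots,x_i)$ is feasible on $[1:i]$. We may therefore define $W_i$ as the largest profit of a vector $Z$ that is feasible on $[1:i]$ and has $c_i(Z)\le c_i(X)$. Put $W_0=0$. Clearly $W_i\le V_i$.

Appending $x_i$ to a vector attaining $W_{i-1}$ produces a level of at most $c_i(X)\le b_i$ at node $i$. Hence

$$W_i-W_{i-1}\ge f_i(x_i)\qquad\text{for all }i\in N. \tag{8}$$

We claim that

$$W_i-W_{i-1}\ge\alpha_i\qquad\text{for all }i\notin S. \tag{9}$$

By (4), an outsider has $x_i=u_i$ or $c_i(X)=b_i$. In the first case, (9) follows from (7) and (8). In the second case $W_i=V_i$, and (9) follows from $W_{i-1}\le V_{i-1}$.

Summing (8) over $i\in S$ and (9) over $i\notin S$ gives

$$v(S)+\sum_{i\notin S}\alpha_i\le W_n\le v(N)=\sum_{i\in N}\alpha_i .$$

Hence $v(S)\le\sum_{i\in S}\alpha_i$, and $\alpha$ is in the core. ∎

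### EC.1.4. Proof of Proposition 1

Every scheme satisfies

$$c_i(X)-d_i=\sum_{l<i}k_{li}\big(c_l(X)-d_l\big)+(x_i-\theta_i).$$

By induction, (3) holds with $K_i^i=1$ and $K_j^i=\sum_{l=j}^{i-1}k_{li}K_j^l\ge0$ for $j<i$.

Let $X$ be an $S$-scheme, and suppose that $c_l(X)\le d_l$ for all $l<i$. Then $r_i(X)\le r_i(\Theta)$, so

$$c_i(X)\le\min\{r_i(X)+u_i,\ b_i\}\le\min\{r_i(\Theta)+u_i,\ b_i\}=d_i\le b_i .$$

For $i\notin S$ we also have $x_i=\min\{u_i,\ b_i-r_i(X)\}\ge\theta_i$. Thus Lemma 1 holds on the network.

The proof in EC.1.2 uses the river only through (3), Lemma 1 and $d_i\le b_i$, so it applies unchanged. ∎

## EC.2. Coalition Values in Example 1

Node 2 is an outsider of all four coalitions, so $x_2=\min\{1,\ 3-x_1\}$. Since $c_2(X)\le3$, node 3 discharges one unit whenever it is an outsider. When node 5 is an outsider, it takes only what is left. There are two cases.

- If $2\le x_1\le3$, then $c_2(X)=3$, and nodes 3, 4 and 5 share one unit.
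- If $0\le x_1\le2$, then $x_2=1$, and nodes 1, 3, 4 and 5 share three units.

In each case, a coalition does best by assigning the shared capacity first to its members among nodes 4 and 5, whose unit profit is 3. This gives the following values.

| Coalition | Best profit, $x_1\ge2$ | Best profit, $x_1\le2$ | Value | An optimal scheme |
|---|---|---|---|---|
| $\{1,4\}$ | 3 | 4 | 4 | $(1,1,1,1,0)$ |
| $\{1,4,5\}$ | 3 | 6 | 6 | $(0,1,1,1,1)$ |
| $\{1,3,4\}$ | 6 | 5 | 6 | $(3,0,0,1,0)$ |
| $\{1,3,4,5\}$ | 6 | 7 | 7 | $(1,1,0,1,1)$ |
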